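# Span versus Frequency: Sharp Efficiency Bounds for Autoregressive Roots under Nearly Nonstationary Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sarkar and Wells (2025) showed that least squares keeps its Gaussian and Cauchy limits near a unit root when log-volatility is itself nearly integrated. This article asks how far those limits can be improved from prices recorded every $h$ periods. We use their model with Gaussian shocks and zero initial values. The root is $1\pm c/k_n$, the long-run variance $\ell_n$ diverges more slowly than any power of $k_n$, and $h=o(k_n)$. In both regimes, least squares is locally asymptotically minimax if and only if $\log(h/\ell_n)/\sqrt{\log\ell_n}\to\infty$. At $h\asymp\ell_n$ its efficiency is one half. When $h=\ell_n^{\beta^2+o(1)}$ with $0<\beta<1$, the optimal rate is faster than that of least squares by the factor $\ell_n^{(1-\beta)^2/2+o(1)}$. In this range we obtain the exact bound, which involves the Fisher information of a stable law, and one-step estimators that come arbitrarily close to it. We also compute the limiting total variation distance between the sampled prices and their homoskedastic Gaussian counterpart. It vanishes if and only if $h\gg n^{1/3}\ell_n^{4/3}$.

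## 1 Introduction

Inference on asset-price exuberance rests on an autoregressive root close to one. For $\rho_n=1\pm c/k_n$ with $k_n\to\infty$ and $k_n=o(n)$, Phillips and Magdalinos (2007) proved that least squares is asymptotically normal at rate $\sqrt{nk_n}$ below unity and asymptotically Cauchy at rate $k_n\rho_n^n$ above it. Andrews and Guggenberger (2012) treat least squares and generalized least squares under stationary conditional heteroskedasticity. Magdalinos and Petrova (2025) extend the explosive theory to triangular arrays of dependent innovations.

Sarkar and Wells (2025) let the volatility root approach one as well. With Gaussian shocks and zero initial values, their model is

$$
\begin{aligned}
y_t&=\rho_ny_{t-1}+u_t,& u_t&=\sigma_t\varepsilon_t,& \sigma_t^2&=e^{z_t},\\
z_t&=\phi_nz_{t-1}+\eta_t,& \phi_n&=1-d/\log r_n,& y_0&=z_0=0.
\end{aligned}\tag{1}
$$

Here $\varepsilon_t\sim\mathcal N(0,1)$ and $\eta_t\sim\mathcal N(0,\alpha^2)$ are independent i.i.d. sequences, and $\alpha,d>0$ are fixed. The long-run variances of $z_t$ and $u_t$ are

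$$
s_n^2=\frac{\alpha^2}{1-\phi_n^2},\qquad \ell_n=e^{s_n^2/2}\asymp r_n^{\alpha^2/(4d)}.\tag{2}
$$

Their average volatility scale $m_n$ satisfies $m_n\sim\ell_n$. They show that, if $r_n$ grows slowly, this diverging scale cancels and both classical limits survive. Two questions follow. Can another estimator do better? And does the invariance to volatility extend from least squares to every statistic?

### 1.1 Econometric Implications

Both answers depend on how often prices are recorded. A classical view holds that information about a near-unit root comes from the span of the data and hardly at all from its frequency (Shiller and Perron, 1985); Mlikota (2026) gives a recent analysis of sampled autoregressions. Boswijk and Klaassen (2012) showed through local power calculations that frequency does matter under fat tails and volatility clustering. We locate the frequency at which it stops mattering in model (1).

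The second question concerns bubble diagnostics. The recursive procedures of Phillips et al. (2011, 2015) are calibrated under constant variance, and extensions to stochastic volatility, such as Sarkar and Wells (2026), proceed one statistic at a time. A total variation approximation transfers all such calibrations at once.

### 1.2 Our Contributions

We show that $\ell_n$ is also a time scale. The variance of $u_t$ comes from rare bursts in which $z_t$ is near $s_n^2$, and these occupy a fraction $\ell_n^{-1+o(1)}$ of the sample. If prices are recorded much more often than bursts occur, most increments are unusually precise, and least squares does not exploit this.

The table summarizes the results for prices recorded every $h=o(k_n)$ periods, under the assumptions of Section 2. Efficiency is the squared ratio of the best attainable error scale to that of least squares.

| Sampling interval | Efficiency of least squares | Distance from the homoskedastic model |
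|---|---|---|
| $h=\ell_n^{\beta^2+o(1)}$, $0\le\beta<1$, $h\gg\log r_n$ | $\ell_n^{-(1-\beta)^2+o(1)}$ | $\to1$ |
| $h\asymp\ell_ne^{xs_n}$, $x\in\mathbb R$ | $\to\Phi(x)$ | $\to1$ |
| $\log(h/\ell_n)\gg s_n$, $h\ll n^{1/3}\ell_n^{4/3}$ | $\to1$ | $\to1$ |
| $h\gg n^{1/3}\ell_n^{4/3}$ | $\to1$ | $\to0$ |

The main technical step is a limit theorem, with bounds on all negative moments, for the variance accumulated between two observations. For independent summands, such limits are known from the random energy model (Bovier et al., 2002; Ben Arous et al., 2005). Our blocking and Laplace transform argument is in the spirit of Ben Arous et al. (2008), and the resulting cluster constant has the form found by Bartkiewicz et al. (2011) for stochastic recursions.

The closest statistical results concern independent increments. Duval and Hoffmann (2011) follow the Fisher information of a compound Poisson process across time scales. Carpentier et al. (2021) bound the total variation distance between sampled Lévy and Gaussian processes, and the exponent $1/3$ already follows from their bounds for symmetric small jumps. In our setting the increments are dependent and their kurtosis diverges, and we obtain the exact limiting distance.

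Section 2 gives the assumptions and the proof strategy. Section 3 contains the efficiency bounds, Section 4 the total variation limit, and Section 5 concludes. Proofs are in the Appendix.

### 1.3 Notations

We often drop the subscript $n$. The standard normal distribution function is $\Phi$, and $Z,W$ are independent standard normal variables. We write $\|\cdot\|_p$ for the $L^p$ norm, $\Rightarrow$ for weak convergence, and $d_{\rm TV}(P,Q)=\sup_A|P(A)-Q(A)|$. The constants $C,c_0>0$ do not depend on $n$ or on time indices, and $\mathrm{poly}(\ell)$ is a quantity at most $C\ell^C$. Inequalities are asserted for large $n$. Distances between random measures are bounded Lipschitz distances.

## 2 Sampling scheme and key assumptions

**Assumptions.**

- **A1.** Nearly stationary mean: $\rho_n=1-c/k_n$, with $c>0$.
- **A2.** Mildly explosive mean: $\rho_n=1+c/k_n$, with $c>0$.
- **A3.** Rate separation: $r_n\to\infty$, $k_n=o(n)$, and $r_n^q=o(k_n)$ for every $q>0$.
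- **A4.** Sampling: we observe $Y_i=y_{ih}$ for $0\le i\le N=\lfloor n/h\rfloor$, where $1\le h=h_n=o(k_n)$.

Sections 2 and 3 assume model (1), one of A1 and A2, and both A3 and A4. We do not need the condition $k_nr_n^q=o(n)$ of Sarkar and Wells (2025). To treat the two regimes together, put

$$
(D_n,\mathcal J)=\begin{cases}\big(\sqrt{nk_n/(2c)},\ 1\big)&\text{under A1},\\ \big(k_n\rho_n^n/(2c),\ W^2\big)&\text{under A2},\end{cases}\qquad \mathcal T=Z/\sqrt{\mathcal J}.
$$

Thus $\mathcal T$ is standard normal under A1 and standard Cauchy under A2. The observations satisfy

$$
Y_i=\theta Y_{i-1}+U_i,\qquad \theta=\rho_n^h,\qquad U_i=\sum_{j=0}^{h-1}\rho_n^ju_{ih-j}.
$$

Given the volatility path, the $U_i$ are independent centered normal variables with variances $V_i=\sum_{j=0}^{h-1}\rho_n^{2j}\sigma_{ih-j}^2$. The least-squares estimator is

$$
\widehat\theta=\frac{\sum Y_{i-1}Y_i}{\sum Y_{i-1}^2},\qquad\widehat\rho_{n,h}=|\widehat\theta|^{1/h}.
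$$

**Theorem 2.1.** *Under these assumptions, $D_n(\widehat\rho_{n,h}-\rho_n)\Rightarrow\mathcal T$ and $D_n(\widehat\rho_{n,h}-\widehat\rho_{n,1})\xrightarrow{p}0$.*

The case $h=1$ is the limit theory of Sarkar and Wells (2025). To first order, their estimator can therefore be recovered from the sampled prices for every $h=o(k_n)$.

The efficiency bounds are proved in three steps. We first find the typical size of $V_i$, which can be far below its mean. We then reveal $z_{ih}$ at the observation times. This makes the $U_i$ conditionally independent and, for long intervals, adds no first-order information. Finally, we expand the likelihood of the enlarged experiment and approach its bound with estimators that use prices alone.

## 3 Efficiency in the nearly stationary and mildly explosive regimes

Until Theorem 3.4, assume also that

$$
\log h/\log\ell_n\to\beta^2,\qquad 0<\beta\le\infty.\tag{3}
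$$

For real $H\ge3$ define

$$
x_H=\Phi^{-1}(1-1/H),\qquad \mathcal E(H)=\Phi(x_H-s_n),\qquad v(H)=H\ell_n\mathcal E(H),
$$

and write $\mathcal E_n=\mathcal E(h)$ and $v_n=v(h)$. The number $\mathcal E_n$ is a point on the lognormal Lorenz curve. It is the share of long-run variance left after removing the most volatile fraction $1/h$ of periods.

For $\beta<1$, let $A=\sum_{j\ge1}\exp(\eta_1+\dots+\eta_j-j\beta\alpha^2/2)$, which is finite almost surely. Set

$$
\Psi_\beta(\lambda)=\begin{cases}\Gamma(1-\beta)\,\mathbb E\big[(1+A)^\beta-A^\beta\big]\,\big\{(1-\beta)\lambda/\beta\big\}^\beta,&\beta<1,\\ \lambda,&\beta\ge1.\end{cases}
$$

Let $\mathcal V$ be independent of $Z$, with Laplace transform $e^{-\Psi_\beta}$. It is positive stable for $\beta<1$ and equals one otherwise. Let $\mathcal B=\sigma(z_{ih}:i\le N)$.

**Lemma 3.1.** *Under (3), let $\mu_i$ be the conditional law of $V_i/v_n$ given $\mathcal B$. Uniformly in $i\le N$:*

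*(a) $\mu_i$ converges in probability to the law of $\mathcal V$;*

*(b) $\mathbb E(v_n/V_i)^p=O(1)$ for every $p>0$.*

The normalized shock $U_i/\sqrt{v_n}$ therefore converges in law to $X=\sqrt{\mathcal V}Z$. This limit is symmetric $2\beta$-stable for $\beta<1$ and standard normal otherwise. With $f$ its density, define

$$
\mathcal I_\beta=\int\frac{(f')^2}{f},\qquad G_n=\frac{\mathcal I_\beta}{\mathcal E_n}.\tag{4}
$$

In particular, $\mathcal I_\beta=1$ for $\beta\ge1$. The next two theorems show that $\sqrt{G_n}$ is exactly the factor by which least squares can be improved.

**Theorem 3.2.** *Under (3), for every sequence of estimators $T_n$ based on $Y_1,\dots,Y_N$ and every $x>0$,*

$$
\lim_{K\to\infty}\limsup_{n\to\infty}\ \inf_{|\rho-\rho_n|\le K/(D_n\sqrt{G_n})}\mathbb P_\rho\Big(D_n\sqrt{G_n}\,|T_n-\rho|\le x\Big)\le\mathbb P(|\mathcal T|\le x).\tag{5}
$$

*The bound remains true if $T_n$ may use $\alpha$, $\phi_n$ and the volatilities at the observation times.*

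To approach the bound we use a one-step estimator in the manner of Bickel (1975). Call $\psi$ *admissible* if it is odd and twice continuously differentiable, and $\psi'$ has compact support. Let $\widehat U_i=Y_i-\widehat\theta Y_{i-1}$, let $\widehat\varsigma$ be a median of the $|\widehat U_i|$, and put

$$
\widetilde\theta=\widehat\theta+\widehat\varsigma\,\frac{\sum Y_{i-1}\psi(\widehat U_i/\widehat\varsigma)}{\sum Y_{i-1}^2\psi'(\widehat U_i/\widehat\varsigma)},\qquad\widetilde\rho=|\widetilde\theta|^{1/h}.\tag{6}
$$

With $1/\lambda_0$ the median of $|X|$, define $\mathcal I_\beta(\psi)=\{\lambda_0\mathbb E\psi'(\lambda_0X)\}^2/\mathbb E\psi(\lambda_0X)^2$.

**Theorem 3.3.** *Under (3), let $\psi$ be admissible with $\mathbb E\psi'(\lambda_0X)\ne0$. Along every sequence of true roots $\rho=\rho_n+O(1/D_n)$,*

$$
D_n\sqrt{\mathcal I_\beta(\psi)/\mathcal E_n}\,(\widetilde\rho-\rho)\Rightarrow\mathcal T.
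$$

*Moreover, $\sup_\psi\mathcal I_\beta(\psi)=\mathcal I_\beta$.*

Any nonzero, nondecreasing admissible $\psi$ attains the optimal rate for every $\beta>0$, with no knowledge of the volatility parameters. Approaching the optimal constant requires only that $\psi$ be chosen according to $\min(\beta,1)$.

We say that least squares is *efficient at interval $h$* if (5) holds with $G_n$ replaced by one, for all estimators and all $x$. The next theorem does not assume (3).

**Theorem 3.4.** *Under A1 or A2, together with A3 and A4:*

*(a) Least squares is efficient at interval $h$ if and only if $\log(h/\ell_n)/s_n\to\infty$.*

*(b) If $\log(h/\ell_n)/s_n\to x\in\mathbb R$, then (3) holds with $\beta=1$ and $G_n\to1/\Phi(x)$.*

*(c) Suppose $h/\log r_n\to\infty$ and $\log h/\log\ell_n\to\beta^2$ with $0\le\beta<1$. An error of order $O_p(D_n^{-1}\ell_n^{-\kappa})$, uniformly over $|\rho-\rho_n|\le1/D_n$, is attainable if $\kappa<(1-\beta)^2/2$ and is not attainable if $\kappa>(1-\beta)^2/2$.*

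For example, take $r_n=\log n$, as in the simulations of Sarkar and Wells (2025), and $h\asymp(\log n)^a$ with $a>0$. If $a>\alpha^2/(4d)$, their Gaussian and Cauchy limits cannot be improved, even by a constant. If $a=\alpha^2/(4d)$, the best improvement in scale is $\sqrt2$. If $a<\alpha^2/(4d)$, the rate itself can be improved.

## 4 Homoskedastic approximation of sampled prices

Efficiency of least squares does not mean that stochastic volatility has become undetectable. That requires a much longer sampling interval. To cover the unit-root null and episodes of explosive growth, we now let the root in (1) be any deterministic array $\rho_{nt}$.

Let $P_n$ be the law of $(Y_1,\dots,Y_N)$. Let $Q_n$ be its law for the same roots when $\sigma_t^2\equiv\ell_n$.

**Theorem 4.1.** *Suppose that $r_n\to\infty$, that $r_n^q=o(n)$ for every $q>0$, that $1\le h\le n$, and that $h\max_t|\rho_{nt}-1|\to0$. Then*

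$$
d_{\rm TV}(P_n,Q_n)=2\Phi\Big(\tfrac12\sqrt{\Lambda_n}\Big)-1+o(1),\qquad\Lambda_n=\frac38\coth^2\!\Big(\frac{\alpha^2}4\Big)\frac{n\ell_n^4}{h^3}.
$$

Under these conditions, if $h\gg n^{1/3}\ell_n^{4/3}$, every test, confidence set and dating rule computed from the sampled prices has the same asymptotic error probabilities as under $Q_n$. Otherwise this fails for some test.

For $k_n=n^\gamma$ under A3, Theorems 2.1 and 4.1 give a threshold at $\gamma=1/3$. An interval $h=o(k_n)$ at which all statistics are invariant to volatility exists exactly when $\gamma>1/3$. Sampling at such an interval costs least squares no asymptotic precision.

## 5 Conclusion

With Gaussian shocks, the least-squares limits under nearly nonstationary volatility are efficiency bounds precisely when $\log(h/\ell_n)\gg s_n$. Invariance extends from least squares to all statistics only beyond the larger scale $n^{1/3}\ell_n^{4/3}$.

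We have not treated non-Gaussian shocks or leverage. For $h=O(\log r_n)$ we prove that least squares is inefficient but do not identify the optimal rate. The efficiency approximations rely on $s_n\asymp\sqrt{\log r_n}$ being large, and we make no claim about their finite-sample accuracy.

## AI Usage

This manuscript, including its proofs, was written by an AI model. No result relies on numerical computation.

## References

Andrews, D. W. K. and Guggenberger, P. (2012). Asymptotics for LS, GLS, and feasible GLS statistics in an AR(1) model with conditional heteroskedasticity. *J. Econometrics* 169, 196–210.

Bartkiewicz, K., Jakubowski, A., Mikosch, T. and Wintenberger, O. (2011). Stable limits for sums of dependent infinite variance random variables. *Probab. Theory Related Fields* 150, 337–372.

Ben Arous, G., Bogachev, L. and Molchanov, S. (2005). Limit theorems for sums of random exponentials. *Probab. Theory Related Fields* 132, 579–612.

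Ben Arous, G., Bovier, A. and Černý, J. (2008). Universality of the REM for dynamics of mean-field spin glasses. *Comm. Math. Phys.* 282, 663–695.

Bickel, P. J. (1975). One-step Huber estimates in the linear model. *J. Amer. Statist. Assoc.* 70, 428–434.

Boswijk, H. P. and Klaassen, F. (2012). Why frequency matters for unit root testing in financial time series. *J. Bus. Econom. Statist.* 30, 351–357.

Bovier, A., Kurkova, I. and Löwe, M. (2002). Fluctuations of the free energy in the REM and the $p$-spin SK models. *Ann. Probab.* 30, 605–651.

Carpentier, A., Duval, C. and Mariucci, E. (2021). Total variation distance for discretely observed Lévy processes: a Gaussian approximation of the small jumps. *Ann. Inst. H. Poincaré Probab. Statist.* 57, 901–939.

Duval, C. and Hoffmann, M. (2011). Statistical inference across time scales. *Electron. J. Statist.* 5, 2004–2030.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

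Jeganathan, P. (1982). On the asymptotic theory of estimation when the limit of the log-likelihood ratios is mixed normal. *Sankhyā A* 44, 173–212.

Le Cam, L. and Yang, G. L. (2000). *Asymptotics in Statistics*, 2nd ed. Springer.

Magdalinos, T. and Petrova, K. (2025). OLS limit theory for drifting sequences of parameters on the explosive side of unity. Federal Reserve Bank of New York Staff Report 1113.

Mlikota, M. (2026). Identifying the latent frequency of autoregressive dynamics. arXiv:2608.13224.

Phillips, P. C. B. and Magdalinos, T. (2007). Limit theory for moderate deviations from a unit root. *J. Econometrics* 136, 115–130.

Phillips, P. C. B., Shi, S. and Yu, J. (2015). Testing for multiple bubbles: limit theory of real-time detectors. *Internat. Econom. Rev.* 56, 1079–1134.

Phillips, P. C. B., Wu, Y. and Yu, J. (2011). Explosive behavior in the 1990s Nasdaq: when did exuberance escalate asset values? *Internat. Econom. Rev.* 52, 201–226.

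Sarkar, A. and Wells, M. T. (2025). Double local-to-unity: inference under nearly nonstationary volatility. arXiv:2512.06823.

Sarkar, A. and Wells, M. T. (2026). Is there an AI bubble? Robust date-stamping for periods of exuberance. arXiv:2604.12062.

Shiller, R. J. and Perron, P. (1985). Testing the random walk hypothesis: power versus frequency of observation. *Econom. Lett.* 18, 381–386.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci. USA* 102, 14150–14154.

## A Appendix

We repeatedly use $s^2(1-\phi)\to\alpha^2/2$. Under A3, we also have $\mathrm{poly}(\ell)=o(k^\epsilon)$ for every $\epsilon>0$.

### A.1 Proof of Theorem 2.1

**Lemma A.1.** *For $p\ge2$ and real numbers $w_t$,*

$$
\Big\|\sum_tw_t(\sigma_t^2-\ell)\Big\|_p\le\mathrm{poly}(\ell)\Big(\sum_tw_t^2\Big)^{1/2},\qquad\mathbb E[\sigma_t^2\sigma_{t+j}^2]\le\ell^2+\ell^4\phi^j.
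$$

*Both bounds also hold for the stationary version of $z$.*

*Proof.* If $z,z'$ are jointly normal and centered, with variances at most $s^2$, Hölder's inequality gives

$$
\|e^z-e^{z'}\|_p\le\|e^z+e^{z'}\|_{2p}\|z-z'\|_{2p}\le\mathrm{poly}(\ell)\|z-z'\|_2.\tag{A.1}
$$

Following Wu (2005), write $\sigma_t^2-\mathbb E\sigma_t^2$ as the sum over $j\ge0$ of

$$
\mathbb E[\sigma_t^2\mid\eta_m,\ m\le t-j]-\mathbb E[\sigma_t^2\mid\eta_m,\ m<t-j].
$$

Replacing $\eta_{t-j}$ by an independent copy and using (A.1) bounds the $L^p$ norm of this term by $\mathrm{poly}(\ell)\phi^j$. For fixed $j$, the terms are martingale differences in $t$. Apply Burkholder's inequality and sum over $j$. Since $|\mathbb E\sigma_t^2-\ell|\le\ell s^2\phi^{2t}$, the first bound follows. The second follows from $\mathbb E[\sigma_t^2\sigma_{t+j}^2]\le\ell^2\exp(s^2\phi^j)$ and convexity. ∎

Put

$$
\omega_t=\max(1,\rho^{2t}),\qquad B^2=\ell D^2/h,\qquad a_i=Y_{i-1}/B.
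$$

In both regimes, $k\sum_{t\le n}\omega_t\le CD^2$ and $k^2\omega_n\le CD^2$. Given the volatility, $y_t$ is normal with variance $\sum_{j\le t}\rho^{2(t-j)}\sigma_j^2$. Lemma A.1 therefore yields, for every fixed $p\ge2$,

$$
\|y_t\|_p^2\le Ck\ell\omega_t,\qquad\sum_i\|a_i\|_p^2\le C,\qquad\max_i\|a_i\|_p^2\le Ch/k.\tag{A.2}
$$

**Lemma A.2.** *We have*

$$
\sum_ia_i^2=\frac{\sum_ty_{t-1}^2}{\ell D^2}+o_p(1),\qquad\sum_iY_{i-1}U_i=\sum_ty_{t-1}u_t+o_p(\ell D).
$$

*Proof.* Let $t=(i-1)h+j$ with $1\le j\le h$, and let $\kappa\in\{1,\rho^{h-j}\}$. Then $y_{t-1}-\kappa Y_{i-1}=\sum_{m<t}w_mu_m$, where

$$
\max_m w_m^2\le C\omega_t,\qquad\sum_m w_m^2\le Ch+C(h/k)^2k\omega_t\le Ch\omega_t.
$$

Taking $\kappa=1$ and using (A.2), we obtain $\mathbb E|y_{t-1}^2-Y_{i-1}^2|\le C\sqrt{hk}\,\ell\omega_t$. These bounds sum to $o(\ell D^2)$.

For $\kappa=\rho^{h-j}$, the variables $(y_{t-1}-\kappa Y_{i-1})u_t$ are orthogonal. By Lemma A.1 their variances are at most $\{Ch\ell^2+\mathrm{poly}(\ell)\}\omega_t$, and these sum to $o(\ell^2D^2)$. The same calculation gives $\mathbb E[y_{t-1}^2u_t^2]\le Ck\ell^2\omega_t$. Since $hk\omega_n=o(D^2)$, the terms with $t>Nh$ are negligible in both sums. ∎

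Let $\mathcal G_i=\mathcal B\vee\sigma(Y_1,\dots,Y_i)$. By the Markov property of $z$, the $U_i$ are independent given $\mathcal B$.

**Lemma A.3.** *Let $\xi_i$ be $\mathcal G_i$-measurable, with $\max_i\|\xi_i\|_p=O(1)$ for all $p$.*

*(a) If $\mathbb E[\xi_i\mid\mathcal G_{i-1}]\xrightarrow{p}\mu$ uniformly in $i$, then $\sum a_i^2\xi_i=\mu\sum a_i^2+o_p(1)$.*

*(b) If $\mathbb E[\xi_i\mid\mathcal G_{i-1}]=0$ and $\mathbb E[\xi_i^2\mid\mathcal G_{i-1}]\xrightarrow{p}\tau^2$ uniformly in $i$, then*

$$
\Big(\sum a_i\xi_i,\ \sum a_i^2\Big)\Rightarrow(\tau\sqrt{\mathcal J}Z,\ \mathcal J).
$$

*Proof.* The moment bounds upgrade the assumed convergences to $L^2$. In (a), the martingale part has variance at most $\sum\mathbb E[a_i^4\xi_i^2]=O(h/k)$. The predictable part is handled by Cauchy–Schwarz and (A.2).

For (b) we use the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). It gives a normal limit when the summed conditional variances converge in probability to a constant and the summed fourth moments tend to zero.

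Under A1, the preceding bounds give

$$
(1-\rho^2)\sum y_{t-1}^2=\sum u_t^2+2\rho\sum y_{t-1}u_t-y_n^2=n\ell\{1+o_p(1)\}.
$$

Hence $\sum a_i^2\xrightarrow{p}1$, and the theorem applies directly.

Under A2, let $J=\lfloor N/2\rfloor$ and $W_n=\theta^{-J}Y_J/\sqrt{k\ell/(2c)}$. Given the volatility, $W_n$ is normal, and its variance tends to one in probability by Lemma A.1. Thus $W_n\Rightarrow W$. Set $\bar a_i=\theta^{i-1}\sqrt{k\ell/(2c)}/B$ for $i>J$, and $\bar a_i=0$ otherwise. Then $\sum\bar a_i^2\to1$ and $\max\bar a_i\to0$. The argument for (A.2) gives

$$
\sum_i\|a_i-\bar a_iW_n\|_4^2\le C(\theta^{-2J}+\theta^{2J}\rho^{-2n})\to0.
$$

The pair in (b) therefore equals $(W_n\sum\bar a_i\xi_i,\ W_n^2)+o_p(1)$. For each $x$, the central limit theorem applies to $\sum\bar a_i\xi_i$ conditionally on the event $\{W_n\le x\}\in\mathcal G_J$. Hence $(W_n,\sum\bar a_i\xi_i)\Rightarrow(W,\tau Z)$, which proves (b). ∎

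To prove the theorem, first take $h=\lceil\sqrt k\rceil$. Lemma A.1 gives $\max_i\|V_i/(h\ell)-1\|_p\to0$, so Lemma A.3(b) applies to $\xi_i=U_i/\sqrt{h\ell}$. By Lemma A.2,

$$
\Big(\frac{\sum y_{t-1}u_t}{\ell D},\ \frac{\sum y_{t-1}^2}{\ell D^2}\Big)\Rightarrow(\sqrt{\mathcal J}Z,\ \mathcal J).
$$

For any $h=o(k)$, Lemma A.2 now gives $(D/h)(\widehat\theta-\theta)=D(\widehat\rho_{n,1}-\rho)+o_p(1)\Rightarrow\mathcal T$. Since $\theta\to1$ and $h/D\to0$, the mean value theorem gives $\widehat\rho_{n,h}-\rho=\{1+o_p(1)\}(\widehat\theta-\theta)/h$. ∎

### A.2 Proof of Lemma 3.1

By (3), $s^2\le C\log h$. Put $g=\lceil\log^3h\rceil$ and $L=\lceil\log^4h\rceil$, so that $\phi^g\le\exp(-c_0\log^2h)$. Let $z^*$ be the stationary version of $z$, and let $S^*=\sum_{j=1}^Le^{z_j^*}$.

In Steps 1–3, $H$ is any sequence in $[h/\log^2h,\,h]$, and we write $b=sx_H$ and $v=v(H)$. Then

$$
x_H/s\to\beta,\qquad\mathbb P(z_0^*>b)=1/H,\qquad v=H\,\mathbb E[e^{z_0^*};z_0^*\le b].
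$$

**Step 1: variation of $\mathcal E$.** The normal hazard rate at $x\ge0$ lies between $x$ and $x+1$. Hence $x_{KH}-x_H\le(\log K)/x_H$ for $K\ge1$, and $(\log\Phi)'(x)\le1+(-x)_+$ for all $x$. It follows that

$$
1\le\mathcal E(KH)/\mathcal E(H)\le K^{\{1+(s-x_H)_+\}/x_H}.\tag{A.3}
$$

This inequality holds for every $H\ge3$.

**Step 2: decay after a burst.** Given $z_0^*=b+y$, we have $z_j^*-b=\phi^jy+\zeta_j$, where

$$
\zeta_j=-(1-\phi^j)b+\sum_{m=1}^j\phi^{j-m}\eta_m.
$$

Take $p=\min(\beta,1)/4$. Since $b\ge2ps^2$ and $(1-\phi)b\ge c_0$,

$$
\log\mathbb Ee^{p\zeta_j}\le-p(1-\phi^j)(b-ps^2)\le-c_0\min(j,b).
$$

Also $b\ge\sqrt{\log h}$, so $Le^{-c_0b}\to0$. Subadditivity of $x\mapsto x^p$ gives, for each $j_0\ge0$,

$$
\mathbb E\Big(\sum_{j_0<j\le L}e^{\zeta_j}\Big)^p\le Ce^{-c_0j_0}+o(1).\tag{A.4}
$$

**Step 3: the Laplace exponent.** We claim that, for $\lambda>0$,

$$
\frac HL\,\mathbb E\big[1-e^{-\lambda S^*/v}\big]\to\Psi_\beta(\lambda).\tag{A.5}
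$$

Put $q_j=\exp(-\lambda e^{z_j^*}/v)$ and $\pi(m)=H\,\mathbb E[(1-q_0)q_1\cdots q_m]$. By telescoping and stationarity, the left side of (A.5) equals $L^{-1}\sum_{m=0}^{L-1}\pi(m)$. The sequence $\pi(m)$ is nonincreasing and $g=o(L)$. It therefore suffices to show that $\pi(0)=O(1)$ and that $\pi(g)$ and $\pi(L)$ tend to $\Psi_\beta(\lambda)$.

*Case $\beta<1$.* The density of $z_0^*-b$, multiplied by $H$, is

$$
\frac{H\Phi'(x_H)}s\exp\Big(-\frac{x_Hy}s-\frac{y^2}{2s^2}\Big)\to\beta e^{-\beta y}.
$$

Its product with $\min(1,e^y)$ is at most $Ce^{-c_0|y|}$. Dominated convergence gives $v/e^b\to\beta/(1-\beta)$, and then $\pi(0)=O(1)$.

For fixed $j$, $\zeta_j\to\eta_1+\dots+\eta_j-j\beta\alpha^2/2$. By (A.4), $\sum_{j=1}^me^{\phi^jy+\zeta_j}\xrightarrow{p}e^yA$ for fixed $y$ and $m\in\{g,L\}$. With $\lambda'=(1-\beta)\lambda/\beta$, dominated convergence yields

$$
\pi(m)\to\int\beta e^{-\beta y}\,\mathbb E\big[e^{-\lambda'e^yA}-e^{-\lambda'e^y(1+A)}\big]dy=\Psi_\beta(\lambda).
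$$

The equality uses Tonelli's theorem and $\int\beta e^{-\beta y}(1-e^{-ae^y})dy=\Gamma(1-\beta)a^\beta$.

*Case $\beta\ge1$.* By (A.3), $\mathcal E(KH)/\mathcal E(H)\to1$ for fixed $K\ge1$. Consequently,

$$
e^b/2\le H\,\mathbb E[e^{z_0^*};\,b<z_0^*\le sx_{2H}]=o(v).
$$

Splitting at the level $sx_{KH}$ gives $\pi(0)\le\lambda\mathcal E(KH)/\mathcal E(H)+1/K$. Thus $\limsup\pi(0)\le\lambda$.

On $\{z_0^*\le b\}$, we have uniformly $1-q_0=\{1+o(1)\}\lambda e^{z_0^*}/v$, and

$$
q_1\cdots q_L\ge\exp\Big(-\lambda\frac{e^b}v\sum_{j=1}^Le^{\zeta_j}\Big).
$$

The right side is independent of $z_0^*$ and tends to one in probability by (A.4). Hence $\liminf\pi(L)\ge\lambda$, which proves (A.5).

**Step 4: proof of (a).** Fix $i$ and relabel the times in its sampling interval as $1,\dots,h$. Starting at time 1, form $M=\lfloor h/(L+g)\rfloor-1\sim h/L$ consecutive segments of length $L+g$. Retain the last $L$ times of each segment and discard all other times. Every retained time lies in $(g,h-g]$.

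Restart the recursion just before each segment from an independent $\mathcal N(0,s^2)$ value, using the same shocks $\eta_t$, and call the result $z^*$. The sum $\Sigma$ of $e^{z_t^*}$ over retained times is a sum of $M$ independent copies of $S^*$. By (A.5) with $H=h$, $\Sigma/v_n\Rightarrow\mathcal V$.

Let $\Delta$ be the maximum of $|z_t-z_t^*|$ over retained times. It is at most $\phi^g$ times the largest absolute value of $M$ centered normal variables with variances at most $2s^2$. Thus, for fixed $p>0$,

$$
\mathbb E[e^{p\Delta}-1]\le Chs\phi^g\to0.\tag{A.6}
$$

There are $o(h)$ discarded times. The positive part of $z_t$ is stochastically smaller than that of a stationary value, and $v_n\ge h/3$. Therefore $\mathbb E\min(1,e^{z_t}/v_n)\le1/v_n+2/h\le5/h$, and the discarded times contribute $o_p(v_n)$ to $V_i$.

At retained times, Gaussian conditioning gives

$$
\mathbb E[z_t\mid z_0,z_h]=\phi^tz_0+\phi^{h-t}\frac{1-\phi^{2t}}{1-\phi^{2h}}(z_h-\phi^hz_0).
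$$

Its absolute value is at most $\phi^g(2|z_0|+|z_h|)=o_p(1)$. The variable

$$
T=v_n^{-1}\sum_{t\text{ retained}}\exp\{z_t-\mathbb E[z_t\mid z_0,z_h]\}
$$

is independent of $\mathcal B$. Since the weights $\rho^{2j}$ in $V_i$ are uniformly $1+o(1)$, we have shown that $T\Rightarrow\mathcal V$ and $V_i/v_n-T\xrightarrow{p}0$. The expected distance from $\mu_i$ to the law of $T$ is at most $\mathbb E\min(2,|V_i/v_n-T|)$, which tends to zero. All bounds are uniform in $i$.

**Step 5: proof of (b).** Because (A.5) holds along every permitted sequence $H$, it holds uniformly for $H=h/K$ with $1\le K\le\log^2h$. Taking $\lambda=1$ gives $\mathbb E\exp\{-\Sigma/v(h/K)\}\le e^{-c_0K}$. By (A.3), $v(h/K)\ge K^{-C}v_n$. Markov's inequality yields

$$
\mathbb P(v_n/\Sigma\ge K^C)\le e^{1-c_0K},\qquad1\le K\le\log^2h.
$$

This bounds the $p$th moment of $v_n/\Sigma$ on the event $\{v_n/\Sigma\le\log^{2C}h\}$. By Jensen's inequality,

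$$
\mathbb E(v_n/\Sigma)^{2p}\le\{h\ell/(ML)\}^{2p}e^{2p^2s^2}\le h^{C'}.
$$

By Cauchy–Schwarz, the complementary event contributes at most $h^{C'/2}\exp\{(1-c_0\log^2h)/2\}\to0$. Finally, $V_i\ge e^{-\Delta}\Sigma/2$, so (A.6) and Cauchy–Schwarz complete the proof. ∎

### A.3 Proof of Theorem 3.2

We use the local asymptotic minimax theorem for mixed normal families (Jeganathan, 1982; Le Cam and Yang, 2000, Chapter 6). Suppose that, for every bounded sequence $t_n$, under $P_{n,0}$,

$$
\log\frac{dP_{n,t_n}}{dP_{n,0}}=t_n\Delta_n-\tfrac12t_n^2\mathcal J_n+o_p(1),\qquad(\Delta_n,\mathcal J_n)\Rightarrow(\sqrt{\mathcal J}Z,\mathcal J),\tag{A.7}
$$

where $\mathcal J>0$ is independent of $Z$. Then all estimators $\widehat t_n$ satisfy

$$
\lim_{K\to\infty}\limsup_n\inf_{|t|\le K}P_{n,t}(|\widehat t_n-t|\le x)\le\mathbb P(|Z|/\sqrt{\mathcal J}\le x).
$$

**Step 1: Fisher information.** Let $\mu$ be a law on $(0,\infty)$ with finite negative moments, and let $f_\mu$ be the density of $\sqrt wZ$, where $w\sim\mu$ is independent of $Z$. Then

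$$
-\frac{f_\mu'}{f_\mu}(x)=\mathbb E\Big[\frac Z{\sqrt w}\,\Big|\,\sqrt wZ=x\Big],\qquad\frac{f_\mu''}{f_\mu}(x)=\mathbb E\Big[\frac{Z^2-1}w\,\Big|\,\sqrt wZ=x\Big].
$$

Jensen's inequality gives, for $p\ge1$,

$$
\int|f_\mu'/f_\mu|^pf_\mu\le C\int w^{-p/2}d\mu,\qquad\int\big\{(\sqrt{f_\mu})''\big\}^2\le C\int w^{-2}d\mu.\tag{A.8}
$$

The information $I(\mu)=\int(f_\mu')^2/f_\mu$ is weakly continuous on each set $\{\int w^{-2}d\mu\le K\}$. Indeed, weak convergence gives pointwise convergence of $f_\mu$ and $f_\mu'$ away from zero, and hence $L^1$ convergence of the densities. The first bound in (A.8), with $p=4$, supplies uniform integrability.

Put $X_i=U_i/\sqrt{v_n}$, $f_i=f_{\mu_i}$ and $\xi_i=-(f_i'/f_i)(X_i)$. Given $\mathcal G_{i-1}$, $X_i$ has the even density $f_i$. By Lemma 3.1, $I(\mu_i)\xrightarrow{p}\mathcal I_\beta\in(0,\infty)$ uniformly in $i$. Thus $\xi_i$ satisfies the conditions of Lemma A.3(b) with $\tau^2=\mathcal I_\beta$.

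**Step 2: fixing the shock distribution.** Let $\rho=\rho_n+t/(D\sqrt{G_n})$ with $t$ bounded. Let $P_{n,t}$ be the joint law of the $z_{ih}$ and of $Y_i=\rho^hY_{i-1}+U_i$, where the $U_i$ are still formed with $\rho_n$.

Given the volatility path, this differs from the true model only through Gaussian variances whose ratios are $1+O(h/D)$. The Kullback–Leibler divergence is therefore $O(nh/D^2)$. This is $O(h/k)$ under A1 and $O\{(n/k)\rho_n^{-2n}\}$ under A2, and both tend to zero. By Pinsker's inequality, it suffices to prove (A.7) for $P_{n,t}$.

**Step 3: the likelihood.** The likelihood ratio at $t_n$ is $\prod(1+R_i)^2$, where

$$
R_i=\sqrt{f_i(X_i-\tau_na_i)/f_i(X_i)}-1,\qquad\tau_n=\{t_n+o(1)\}/\sqrt{\mathcal I_\beta}.
$$

Write $R_i=\tfrac12\tau_na_i\xi_i+R_i'$. Taylor's formula in $L^2$ and (A.8) give $\mathbb E[R_i'^2\mid\mathcal G_{i-1}]\le Ca_i^4\int w^{-2}d\mu_i$. Hence $\sum\mathbb ER_i'^2\to0$ by (A.2) and Lemma 3.1(b). Since also $\sum\mathbb E[a_i^4\xi_i^4]\to0$, we have $\max|R_i|\xrightarrow{p}0$.

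By Lemma A.3(a), both $\sum R_i^2$ and $\sum\mathbb E[R_i^2\mid\mathcal G_{i-1}]$ equal $\tfrac14t_n^2\sum a_i^2+o_p(1)$. Moreover, $\mathbb E[(1+R_i)^2\mid\mathcal G_{i-1}]=1$, so

$$
2\,\mathbb E[R_i'\mid\mathcal G_{i-1}]=-\mathbb E[R_i^2\mid\mathcal G_{i-1}].
$$

The martingale part of $\sum R_i'$ tends to zero in $L^2$. Therefore

$$
2\sum\log(1+R_i)=2\sum R_i-\sum R_i^2+o_p(1)=t_n\frac{\sum a_i\xi_i}{\sqrt{\mathcal I_\beta}}-\frac{t_n^2}2\sum a_i^2+o_p(1).
$$

Lemma A.3(b) now gives (A.7). ∎

### A.4 Proof of Theorem 3.3

A sequence $\rho=\rho_n+O(1/D)$ satisfies the same assumptions with some $k'\sim k$. Its normalization satisfies $D'\sim D$, because $n/D\to0$ under A2. We may therefore take $\rho=\rho_n$.

Let $\delta=\sqrt{v_n}/B=h\sqrt{\mathcal E_n}/D$ and $\widehat\tau=(\widehat\theta-\theta)/\delta$. Then $\widehat U_i/\sqrt{v_n}=X_i-\widehat\tau a_i$, and Theorem 2.1 gives $\widehat\tau^2=O_p(1/\mathcal E_n)$.

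If $x_h\ge s$, then $\mathcal E_n\ge1/2$. Otherwise both $h$ and $1/\mathcal E_n$ are at most $1/\Phi(-s)=\mathrm{poly}(\ell)$. In either case $\sqrt{h/k}/\mathcal E_n\to0$, and (A.2) yields

$$
(1+\widehat\tau^2)\sum|a_i|^3\xrightarrow{p}0,\qquad N^{-1}\sum(\widehat\tau a_i)^2\xrightarrow{p}0.\tag{A.9}
$$

By conditional independence and Lemma 3.1(a), the empirical distribution function of the $X_i$ converges pointwise in probability to that of $X$. By (A.9), the same holds for the normalized residuals. Since $f>0$, it follows that $\widehat\lambda=\sqrt{v_n}/\widehat\varsigma\xrightarrow{p}\lambda_0$.

In (6), expand $\psi(\widehat\lambda X_i)$ about $\widehat\lambda(X_i-\widehat\tau a_i)$. The term linear in $\widehat\tau$ cancels exactly, and (A.9) controls the remainders. This gives

$$
\frac{\widetilde\theta-\theta}\delta=\frac{\sum a_i\psi(\widehat\lambda X_i)+o_p(1)}{\widehat\lambda\sum a_i^2\psi'(\widehat\lambda X_i)+o_p(1)}.
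$$

For $\lambda$ near $\lambda_0$, the function $x\psi'(\lambda x)$ is odd and uniformly bounded. Thus $\sum a_iX_i\psi'(\lambda X_i)$ is a martingale sum with bounded variance. Integrating in $\lambda$ gives, for small $\epsilon$,

$$
\mathbb E\sup_{|\lambda-\lambda_0|\le\epsilon}\Big|\sum a_i\{\psi(\lambda X_i)-\psi(\lambda_0X_i)\}\Big|\le C\epsilon.
$$

Also $\sup_x|\psi'(\lambda x)-\psi'(\lambda_0x)|\le C|\lambda-\lambda_0|$. We may therefore replace $\widehat\lambda$ by $\lambda_0$. Lemmas 3.1(a) and A.3 then give $(\widetilde\theta-\theta)/\delta\Rightarrow\mathcal T/\sqrt{\mathcal I_\beta(\psi)}$, and the mean value theorem gives the limit for $\widetilde\rho$.

Finally, integration by parts gives $\lambda_0\mathbb E\psi'(\lambda_0X)=-\mathbb E[\psi(\lambda_0X)(f'/f)(X)]$. Hence $\mathcal I_\beta(\psi)\le\mathcal I_\beta$ by Cauchy–Schwarz. Odd, smooth, compactly supported functions approximate $-f'/f$ in $L^2(f)$, so the supremum equals $\mathcal I_\beta$. ∎

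### A.5 Proof of Theorem 3.4

Write $\log h=s^2/2+w_ns$. When $h\to\infty$, we have $x_h=\sqrt{2\log h}+o(1)$, and so

$$
x_h-s=\sqrt{s^2+2w_ns}-s+o(1).
$$

If $w_n\to x$, then $\beta=1$ and $\mathcal E_n\to\Phi(x)$. This proves (b).

If $w_n\to\infty$, then $\mathcal E_n\to1$, and every subsequence has a further subsequence satisfying (3) with $\beta\ge1$. Theorem 3.2 gives efficiency. Otherwise, $w_n\le x$ along a subsequence for some finite $x$. Along it, choose a multiple $h'$ of $h$ in $[\ell e^{xs},2\ell e^{xs}]$, and note that $h'=o(k)$. Apply Theorem 3.3 at interval $h'$, with $\psi$ such that $\mathcal I_1(\psi)>\Phi(x)$. The resulting estimator has a strictly smaller limiting scale than least squares, locally uniformly. This proves (a).

For (c) with $\beta>0$, the normal tail estimate gives $\log G_n\sim(s-x_h)^2/2\sim(1-\beta)^2\log\ell$. The claim follows from Theorems 3.2 and 3.3.

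For $\beta=0$, attainability follows by passing to a multiple of $h$ that satisfies (3) with an arbitrarily small positive exponent. For the lower bound, let $\bar z_i$ be the average of $z_t$ over the $i$th interval. Then

$$
V_i\ge he^{\bar z_i}/2,\qquad\operatorname{Var}(\bar z_i)\le\frac{2s^2}{h(1-\phi)}=o(s^2).
$$

Thus $h\|1/V_i\|_2\le\ell^{o(1)}$. Use the reduction in Step 2 of Section A.3, which needs only $\rho-\rho_n=O(1/D)$, and reveal the entire volatility path. By (A.2), the Kullback–Leibler divergence between the roots $\rho_n$ and $\rho$ is

$$
\tfrac12(\rho^h-\theta)^2\sum_i\mathbb E[Y_{i-1}^2/V_i]\le(\rho-\rho_n)^2D^2\ell^{1+o(1)}.
$$

Given $\kappa>1/2$, take $\rho-\rho_n=D^{-1}\ell^{-\kappa'}$ with $1/2<\kappa'<\kappa$. The divergence tends to zero, so these roots cannot be distinguished. An estimator with error $O_p(D^{-1}\ell^{-\kappa})$ at both would distinguish them. ∎

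### A.6 Proof of Theorem 4.1

Let $\theta_i$ be the product of the roots over the $i$th interval. In this proof, $X_i$ denotes $Y_i-\theta_iY_{i-1}$ divided by its standard deviation under $Q_n$. The map from $(Y_i)$ to $(X_i)$ is invertible and so preserves total variation. Under $Q_n$, the $X_i$ are i.i.d. standard normal. Under $P_n$, given the volatility, they are independent centered normal variables with variances

$$
1+\chi_i=\ell^{-1}\sum_{j=1}^hp_{ij}\sigma^2_{(i-1)h+j},\qquad\sum_jp_{ij}=1,\qquad\max_{i,j}|hp_{ij}-1|\to0.\tag{A.10}
$$

We prove the result for all deterministic weights satisfying (A.10). By passing to subsequences, assume $\Lambda_n\to\Lambda\in[0,\infty]$. Steps 1–3 treat $\Lambda<\infty$, in which case $h\ge c_0n^{1/3}$ and $\mathrm{poly}(\ell)=o(h^\epsilon)$ for every $\epsilon>0$.

**Step 1: removing dependence.** Restart $z$ just before each interval from an independent stationary value, keeping the shocks. Denote the result by $z^*$, and let $\chi_i^*$ be the corresponding version of $\chi_i$. The $\chi_i^*$ are independent and centered. At position $j$ of an interval, (A.1) gives

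$$
\|e^{z_t}-e^{z_t^*}\|_2\le\min\{2\ell^2,\ \mathrm{poly}(\ell)\phi^j\}.
$$

Splitting the sum at $j=Cs^4$ shows that these bounds add up to $O(s^4\ell^2)$. Hence

$$
\sum_i\mathbb E(\chi_i-\chi_i^*)^2\le Cns^8\ell^2/h^3=O(\Lambda_ns^8/\ell^2)\to0.
$$

By Lemma A.1, $\mathbb E|\chi_i^*|^p\le\mathrm{poly}(\ell)h^{-p/2}$. Taking $p=6$ gives $\mathbb P(\max_i|\chi_i^*|>1/2)\le\mathrm{poly}(\ell)\,n/h^4\to0$.

Put $\bar\chi_i=\chi_i^*\mathbf 1\{|\chi_i^*|\le1/2\}$. Then $\sum(\chi_i-\bar\chi_i)^2\xrightarrow{p}0$. The divergence between $\mathcal N(0,a)$ and $\mathcal N(0,a')$ is at most $C(a-a')^2$ for $a,a'\in[1/4,2]$. Conditioning and using Pinsker's inequality, we may replace $\chi_i$ by $\bar\chi_i$ at a total variation cost of $o(1)$.

**Step 2: the variance of $\chi_i^*$.** We have

$$
\mathbb E\chi_i^{*2}=\sum_{j,m}p_{ij}p_{im}\{\exp(s^2\phi^{|j-m|})-1\}.
$$

For fixed $j\ge0$, $\ell^{-2}\{\exp(s^2\phi^j)-1\}\to e^{-\alpha^2j/2}$. For $j\le1/(1-\phi)$ this quantity is at most $e^{-c_0j}$, and its sum over larger $j$ is at most $Cs^4e^{s^2/e-s^2}\to0$. Therefore, uniformly in $i$,

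$$
\mathbb E\chi_i^{*2}\sim\nu_n:=\frac{\ell^2}h\sum_{j\in\mathbb Z}e^{-\alpha^2|j|/2}=\frac{\ell^2}h\coth\frac{\alpha^2}4.
$$

**Step 3: the likelihood ratio.** Let $\mathrm{He}_j$ be the Hermite polynomials, with $\mathbb E\,\mathrm{He}_j(Z)^2=j!$. After Step 1 the $X_i$ are independent, and their densities relative to $\mathcal N(0,1)$ are

$$
F_i=\sum_{j\ge0}\frac{\mathbb E\bar\chi_i^{\,j}}{2^jj!}\,\mathrm{He}_{2j}.
$$

Each function $\mathrm{He}_{2j}/(2^jj!)$ has Gaussian $L^2$ norm at most one. Furthermore,

$$
|\mathbb E\bar\chi_i|+|\mathbb E\bar\chi_i^2-\mathbb E\chi_i^{*2}|+\sum_{j\ge3}\mathbb E|\bar\chi_i|^j\le C\,\mathbb E|\chi_i^*|^3\le\mathrm{poly}(\ell)h^{-3/2}=o(\nu_n).
$$

Thus $F_i-1-\nu_n\mathrm{He}_4/8$ is centered and has norm $o(\nu_n)$, uniformly in $i$. Also $24N(\nu_n/8)^2\to\Lambda$. Under $Q_n$, the central limit theorem and the law of large numbers give

$$
\sum\{F_i(X_i)-1\}\Rightarrow\mathcal N(0,\Lambda),\qquad\sum\{F_i(X_i)-1\}^2\xrightarrow{p}\Lambda,\qquad\max_i|F_i(X_i)-1|\xrightarrow{p}0.
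$$

When $\Lambda=0$, these statements follow directly from second moments. Consequently $\sum\log F_i(X_i)\Rightarrow\mathcal N(-\Lambda/2,\Lambda)$, and

$$
d_{\rm TV}(P_n,Q_n)=\mathbb E_{Q_n}\Big(1-\prod_iF_i(X_i)\Big)_++o(1)\to2\Phi(\sqrt\Lambda/2)-1.
$$

**Step 4: the case $\Lambda=\infty$.** Fix $\Lambda'\in(0,\infty)$ and choose integers $K_n$ with $\Lambda_n/K_n^3\to\Lambda'$. Sum the $X_i$ in consecutive groups of $K_n$ and divide by $\sqrt{K_n}$. The resulting variables satisfy (A.10) with interval $K_nh$. Taking a function of the data cannot increase total variation, so

$$
\liminf_n d_{\rm TV}(P_n,Q_n)\ge2\Phi(\sqrt{\Lambda'}/2)-1.
$$

Letting $\Lambda'\to\infty$ completes the proof. ∎
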